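# Cause-Effect Inference in Location-Scale Noise Models: Short Proofs of Identifiability and Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal direction can be learned from observations only if the reverse model cannot reproduce them. For location-scale noise models (LSNMs) with uniform, exponential or continuous Bernoulli noise, Sun and Schulte showed that a reverse model forces the scale functions into a special form. Their proof differentiates the likelihood equation separately for each noise distribution. We give one short proof for all three, which needs no derivatives. All three log-densities are affine, so the reciprocal scale can be read off from a difference of two affine functions, and the uniform case is the case of slope zero. The argument also shows that the uniform case holds exactly when both marginals are uniform, a condition used implicitly in the original proof. We also prove the two other theorems of that paper, on conditional variance and on residual independence, in a few lines each.

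## 1 Introduction

The joint distribution of two variables does not by itself reveal which of them is the cause. A common remedy is to restrict how the effect may depend on the cause. A location-scale noise model (LSNM) in the direction $X\to Y$ postulates

$$Y=f(X)+g(X)\,Z_Y,\qquad g>0,\qquad Z_Y\perp\!\!\!\perp X. \tag{1}$$

Sun and Schulte [1] prove three theorems about this model.

- *Identifiability* (their Theorem C.2). Suppose the data also follow a backward model $X=h(Y)+k(Y)Z_X$ with the same noise distribution. For uniform noise, $g$ and $k$ are constant. For exponential or non-uniform continuous Bernoulli noise, $1/g$ and $1/k$ are both constant or both linear with the same slope.
- *Conditional variance* (their Theorem 4.2). The conditional log-likelihood has a negative derivative with respect to $\mathbb V[Y|X]$.
- *Residual independence* (their Theorem 5.1). Standardizing $Y$ by its conditional mean and standard deviation leaves a residual independent of $X$.

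None of the three is designated as the main theorem, so we prove all of them. Our principal target is identifiability, the only one with a long proof. Our contributions are:

- Replace the three calculations behind the identifiability theorem by one subtraction, assuming continuity instead of differentiability.
- Determine exactly when the uniform case holds.
- Prove the conditional variance theorem without a standardization lemma.
- Prove residual independence without computing the conditional moments or the residual, by an argument that also covers maximum likelihood (ML) fits with a misspecified prior.

Sections 2 and 3 cover earlier work and notation. Section 4 proves identifiability, and Sections 5 and 6 prove the other two theorems. Section 7 states the limits of the simplification. No proof relies on a result from the cited literature.

## 2 Related works

*LSNM Identifiability.* Khemakhem et al. [2] treat Gaussian noise. Immer et al. [3] and Strobl and Lasko [4] derive a differential equation that a smooth model must satisfy if it holds in both directions. Xia et al. [5] add conditions for bounded variables. For the three distributions considered here, the proof to compare with is [1, Appendix D]. Like that proof, ours starts by equating the two factorizations of the joint density.

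*Conditionally Specified Distributions.* Arnold and Strauss [6] characterize the densities on a quadrant whose conditionals are exponential in both directions. Bodik and Chavez-Demoulin [7, Proposition 1] obtain causal identifiability for exponential families from a separate functional-equation lemma, also without derivatives. Both results assume a fixed support. In our setting the support moves with $f$ and $g$, so they apply directly only to exponential noise with constant location functions.

Solving such a functional equation by freezing one variable at a few values is a classical technique, and we claim no credit for it. The monograph [8] develops this subject and, as we recall, also discusses uniform and translated exponential conditionals. Our observation is that, on a small rectangle, this one step settles every case in [1].

*Noise Misspecification.* Schultheiss and Bühlmann [9] note that a linear model with uniform cause and uniform noise has a backward LSNM. This anticipates the examples in Section 4.2. Klippert et al. [10] build on the residual independence theorem and reproduce its original calculation, with a similar one for conditional quantiles. The affine equivariance that we use in Section 6 is standard. Its consequences for misspecified likelihoods are known in econometrics [11, 12].

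## 3 Preliminaries

In this section, we fix the setting and put the three noise distributions into a common form.

### 3.1 Problem definition: reversible LSNMs

Let $X$ and $Y$ have densities $p_X$ and $p_Y$ that are positive on open intervals $I$ and $J$, respectively, and zero elsewhere. The intervals may be unbounded. We call $(X,Y)$ a *reversible LSNM with noise density $q$* if

$$Y=f(X)+g(X)Z_Y,\quad Z_Y\perp\!\!\!\perp X,\qquad\text{and}\qquad X=h(Y)+k(Y)Z_X,\quad Z_X\perp\!\!\!\perp Y,$$

where both noise variables have density $q$. We assume that $f,g$ are continuous on $I$, that $h,k$ are continuous on $J$, and that $g,k>0$. If a domain includes an endpoint, our conclusions extend to it by continuity.

By a change of variables, each direction gives a formula for the joint density. Hence, for almost every $(x,y)$,

$$\frac{p_X(x)}{g(x)}\;q\!\left(\frac{y-f(x)}{g(x)}\right)=\frac{p_Y(y)}{k(y)}\;q\!\left(\frac{x-h(y)}{k(y)}\right). \tag{2}$$

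The left side is read as zero for $x\notin I$, and the right side as zero for $y\notin J$.

### 3.2 Definition of log-affine noise

We call $q$ *log-affine with rate $\theta$* if $q(z)=Ce^{-\theta z}$ on an open interval $E$ and $q=0$ elsewhere. All three distributions have this form.

| Noise | $E$ | $\theta$ |
|---|---|---|
| $\mathit{uniform}(a,b)$ | $(a,b)$ | $0$ |
| $\mathit{exponential}(\lambda)$ | $(0,\infty)$ | $\lambda>0$ |
| $\mathit{continuousBernoulli}(\lambda\ne0.5)$ | $(0,1)$ | $\log\frac{1-\lambda}{\lambda}\neq0$ |

## 4 Identifiability of LSNMs with log-affine noise

### 4.1 The identifiability theorem

In the forward model, the joint log-density is affine in $y$ with slope $-\theta/g(x)$. Its values at two heights $y_1,y_2$ therefore differ by a constant multiple of $1/g(x)$. In the backward model, both values are affine in $x$, and hence so is their difference.

**Theorem 4.1.** *Let $(X,Y)$ be a reversible LSNM with log-affine noise of rate $\theta$.*

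1. *If $\theta=0$, then $p_X/g$ and $p_Y/k$ are constant almost everywhere. In particular, $g$ and $k$ are constant if and only if $X$ and $Y$ are uniform.*
2. *If $\theta\ne0$, then $1/g$ and $1/k$ are affine with the same slope, which may be zero.*

*Proof.* Fix $x_0\in I$. The set where $(y-f(x))/g(x)\in E$ is open and meets the line $x=x_0$. So it contains an open rectangle $U\times V$ with $x_0\in U$. On this rectangle the left side of (2) is positive, and hence so is the right side, almost everywhere. Taking logarithms gives

$$A(x)-\frac{\theta y}{g(x)}=B(y)-\frac{\theta x}{k(y)}, \tag{3}$$

where $A=\log(p_X/g)+\theta f/g$ and $B=\log(p_Y/k)+\theta h/k$. By Fubini's theorem, we can fix two values $y_1\ne y_2$ at which (3) holds for almost every $x\in U$.

If $\theta=0$, then (3) at $y_1$ says that $p_X/g$ is constant almost everywhere on $U$. If $\theta\ne0$, subtract (3) at $y_2$ from (3) at $y_1$ and divide by $\theta(y_2-y_1)$:

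$$\frac1{g(x)}=\frac{1/k(y_2)-1/k(y_1)}{y_2-y_1}\;x+\text{const}. \tag{4}$$

By continuity, (4) holds on all of $U$.

The intervals $U$ cover the interval $I$, and the constants or affine functions found on them agree on overlaps. So $p_X/g$ is constant on $I$ in the first case, and $1/g$ is affine on $I$ in the second. Exchanging $X$ and $Y$ gives the same conclusions for $p_Y/k$ and $1/k$. In the second case, the coefficient of $x$ in (4) is then the slope of $1/k$, so the two slopes agree. ∎

With the table in Section 3.2, this proves [1, Theorem C.2], the uniform case being read as explained next. The locations $f,h$ and the marginal densities stay inside $A$ and $B$, so they are never expanded or differentiated.

### 4.2 Necessity of the hypotheses

For uniform noise, the proof in [1] sets the derivative of $p_X$ to zero and treats $p_Y$ symmetrically. It thus assumes that the putative cause is uniform in each direction. This matches the flow model of that paper, in which the cause is itself a shifted and scaled noise variable. Under this reading, Theorem 4.1(1) gives the original conclusion.

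For arbitrary marginals that conclusion is false. The uniform distribution on the unit disk is a reversible LSNM with $\mathit{uniform}(-1,1)$ noise and

$$f=h=0,\qquad g(x)=\sqrt{1-x^2},\qquad k(y)=\sqrt{1-y^2}.$$

**Proposition 4.2.**

1. *For uniform noise, $g$ and $k$ can be nonconstant even if $I=J=\mathbb R$ and $f,g,h,k$ are smooth.*
2. *For exponential noise, every common slope $c\ge0$ occurs.*
3. *Both parts of Theorem 4.1 can fail if the domains are not intervals.*

The proof is in Appendix A. By part 3, the interval assumption of Section 3.1 cannot be dropped. It is also implicit in [1], where a function with zero derivative is concluded to be constant.

## 5 Likelihood and conditional variance

In this section and the next, we assume only the forward model (1), with measurable $f$ and $g$. As in the proof in [1], the derivative below varies the scale while the noise value $z=(y-f(x))/g(x)$ is held fixed.

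**Theorem 5.1** ([1, Theorem 4.2]). *Let $\sigma^2=\mathbb V[Z_Y]\in(0,\infty)$ and $v=\mathbb V[Y|X=x]$. For any prior density $q$ with $q(z)>0$, the model likelihood $p(y|x)=q(z)/g(x)$ satisfies $\partial\log p(y|x)/\partial v=-1/(2v)<0$.*

*Proof.* Since $v=\sigma^2g(x)^2$, we have $p(y|x)=\sigma q(z)\,v^{-1/2}$, and the factor $\sigma q(z)$ is fixed. ∎

Holding $z$ fixed is essential. If $y$ is held fixed instead, standard Gaussian noise with a matching prior gives the derivative $(z^2-1)/(2v)$, which takes both signs.

## 6 Robustness of residual independence

The *family* of $Z_Y$ is the set of distributions of $a+bZ_Y$ with $a\in\mathbb R$ and $b>0$. A family has at most one member with mean 0 and variance 1. Indeed, if $W$ and $a+bW$ both have these moments, then $b=1$ and $a=0$.

**Theorem 6.1** ([1, Theorem 5.1]). *If $0<\mathbb V[Z_Y]<\infty$, then $\widehat Z_Y=(Y-\mathbb E[Y|X])/\mathit{STD}[Y|X]$ is independent of $X$.*

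*Proof.* Given $X=x$, the noise $Z_Y$ keeps its distribution, and $\widehat Z_Y$ is an increasing affine function of it with mean 0 and variance 1. So the conditional distribution of $\widehat Z_Y$ is the unique such member of the family, whatever the value of $x$. ∎

Any other normalization that singles out one member works equally well. This matters because an ML fit with a non-Gaussian prior need not return the conditional mean and standard deviation. For a prior density $q$ and a random variable $W$, put

$$\ell_W(m,s)=\mathbb E\log\left[\frac1s\,q\!\left(\frac{W-m}{s}\right)\right],\qquad m\in\mathbb R,\ s>0 .$$

**Corollary 6.2.** *Suppose that $\ell_{Z_Y}$ is well defined with values in $[-\infty,\infty)$ and has a unique maximizer. Let $(\widehat f(x),\widehat g(x))$ maximize $\ell$ for the distribution of $Y$ given $X=x$. Then $(Y-\widehat f(X))/\widehat g(X)$ is independent of $X$.*

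*Proof.* We have $\ell_{a+bW}(a+bm,bs)=\ell_W(m,s)-\log b$, so an increasing affine map carries the maximizer along with the variable. Hence exactly one member of the family has maximizer $(0,1)$. Given $X=x$, the residual has that distribution. ∎

## 7 Limitation of the simplification

The substantial saving is in the identifiability theorem. The original proofs of Theorems 5.1 and 6.1 are already short, and ours use the same scaling properties of the mean and variance, so the gain there is modest. The uniform case of identifiability is obtained under the assumption that its original proof uses, and Theorem 4.1(1) shows that nothing weaker suffices. All results concern population distributions, not finite samples.

## 8 Conclusion and future work

Uniform, exponential and continuous Bernoulli noise share an affine log-density, and this property alone yields their identifiability conditions. Residual independence holds because a location-scale family has only one normalized member. Theorem 4.1 constrains the scale functions. A natural next step is to determine which location functions are compatible with them, using the boundary of the support, which our proof ignores.

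## References

[1] X. Sun and O. Schulte. Cause-effect inference in location-scale noise models: Maximum likelihood vs. independence testing. *NeurIPS*, 2023. arXiv:2301.12930.

[2] I. Khemakhem, R. Monti, R. Leech and A. Hyvärinen. Causal autoregressive flows. *AISTATS*, 2021.

[3] A. Immer, C. Schultheiss, J. E. Vogt, B. Schölkopf, P. Bühlmann and A. Marx. On the identifiability and estimation of causal location-scale noise models. *ICML*, 2023. arXiv:2210.09054.

[4] E. V. Strobl and T. A. Lasko. Identifying patient-specific root causes with the heteroscedastic noise model. arXiv:2205.13085, 2022.

[5] X. Xia, L. Chen, Y. Hu and C. Li. Learning a directed acyclic graph with additive heteroscedastic errors. arXiv:2605.26515, 2026.

[6] B. C. Arnold and D. Strauss. Bivariate distributions with exponential conditionals. *Journal of the American Statistical Association*, 83:522–527, 1988.

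[7] J. Bodik and V. Chavez-Demoulin. Identifiability of causal graphs under nonadditive conditionally parametric causal models. arXiv:2303.15376, 2023.

[8] B. C. Arnold, E. Castillo and J. M. Sarabia. *Conditional Specification of Statistical Models*. Springer, 1999.

[9] C. Schultheiss and P. Bühlmann. On the pitfalls of Gaussian likelihood scoring for causal discovery. arXiv:2210.11104, 2022.

[10] D. Klippert, Q. N. Huynh and A. Marx. Residual-based causal discovery via pretrained in-context quantile regression. arXiv:2610.29530, 2026.

[11] W. K. Newey and D. G. Steigerwald. Asymptotic bias for quasi-maximum-likelihood estimators in conditional heteroskedasticity models. *Econometrica*, 65:587–599, 1997.

[12] G. Fiorentini and E. Sentana. Consistent non-Gaussian pseudo maximum likelihood estimators. *Journal of Econometrics*, 213, 2019.

## A Proof for Proposition 4.2

Each distribution below is symmetric in $X$ and $Y$, so it suffices to give the forward model.

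*Proof for part 1.* Let $w(t)=e^{-t^2}$, and let $(X,Y)$ be uniform on the region $|y-x|<w(x+y)$, which has finite area. Since $\sup|w'|<1$, the two maps $y\mapsto y-x\pm w(x+y)$ are bijections of $\mathbb R$ with positive derivative. The section of the region at $x$ is the nonempty interval between their zeros. Its endpoints are smooth in $x$ by the implicit function theorem.

Take $f(x)$ to be the midpoint of this interval and $g(x)$ its half-length. Then (1) holds with $\mathit{uniform}(-1,1)$ noise. The function $g$ is positive and integrable on $\mathbb R$, so it is not constant. ∎

*Proof for part 2.* Take the density of [6], proportional to $e^{-\lambda(x+y+cxy)}$ on $(0,\infty)^2$. Given $X=x$, the variable $Y$ is exponential with rate $\lambda(1+cx)$. So (1) holds with $\mathit{exponential}(\lambda)$ noise, $f=0$ and $1/g(x)=1+cx$. ∎

*Proof for part 3.* Let $Z,Z'$ be independent with a common log-affine density on $(0,1)$. By an independent coin toss, let $(X,Y)$ equal $(Z,Z')$ with probability $1/3$ and $(2+2Z,\,2+2Z')$ otherwise. Then (1) holds with noise $Z'$, where $(f,g)=(0,1)$ on $(0,1)$ and $(f,g)=(2,2)$ on $(2,4)$. So $1/g$ is not affine on the domain. If $\theta=0$, then $p_X=1/3$ on the whole domain, while $g$ is not constant. ∎
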